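\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{enumitem}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pos}[1]{[#1]_+}
\newcommand{\polylog}{\operatorname{polylog}}

\title{From Monge Structure to Near-Linear Time: Local Defects and Global Link Counts in Shortest $k$-Link Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shortest path in a complete acyclic graph with Monge weights can be found in linear time. Prescribing the number $k$ of links has been much more expensive. Aggarwal, Schieber, and Tokuyama asked in 1994 for a strongly polynomial algorithm running in $n\polylog n$ time, and the best bound for general $k$ has been Schieber's $n2^{O(\sqrt{\log k\log\log n})}$. We answer the question. With $\kappa=\min\{k,n-k\}$, a minimum-weight $k$-link path can be found deterministically in $O(n\log\kappa)$ time, and by a zero-error randomized algorithm in $O(n\log\log\kappa)$ expected time. Both use linear space. The method rests on an analysis of link counts. Cutting the graph at a vertex changes the optimal link count by at most one, whatever price is attached to a link. The cumulative deficit between two optimal paths shows where to cut so that each piece has only a few critical prices. Consequences include faster exact algorithms for one-dimensional $k$-means, length-limited Huffman codes, and largest inscribed polygons, and near-linear least-squares segmentation of chains in acute cones.
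\end{abstract}

\section{Introduction}
Many optimization problems ask for the cheapest way to cut an ordered list into $k$ consecutive pieces. Scalar quantization, $k$-means on the line, length-limited prefix coding, and the search for a largest $k$-gon in a convex polygon all reduce to this task \cite{wu,gronlund,lp,ast}. In graph terms, the vertices are $0,\ldots,n$, every pair $i<j$ is joined by a link of weight $w(i,j)$, and one seeks a lightest path from $0$ to $n$ with exactly $k$ links.

In these applications the weights satisfy the Monge inequality
\begin{equation}\label{eq:monge}
w(i,j)+w(i',j')\le w(i,j')+w(i',j)
\end{equation}
for $i\le i'<j\le j'$. If the number of links is free, this yields a lightest path in $O(n)$ time \cite{wilber}. It also makes the optimal weight a convex function of $k$. Hence there is a price such that, once every link is discounted by that price, some unconstrained optimum has exactly $k$ links.

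The difficulty is to find the price. Bisection on its value takes a number of steps that grows with the bit length of the weights, and it has no bound for real weights. The known methods that avoid this dependence lose more than a polylogarithmic factor for general $k$. This leaves a question raised by Aggarwal, Schieber, and Tokuyama \cite{ast} and recorded as open, with a partial answer, by Wan \cite{wan}:
\begin{quote}
\emph{Can a minimum-weight $k$-link path under Monge weights be found with $n\polylog n$ operations, for every $k$ and regardless of the size of the weights?}
\end{quote}
We show that it can. Put $\kappa=\min\{k,n-k\}$, and let $\log x$ mean $\max\{1,\log_2x\}$. Then $O(n\log\kappa)$ operations suffice, and $O(n\log\log\kappa)$ suffice in expectation.

Our argument resembles the analysis of Monge transport by Luo and Yang \cite{ly}. They describe the difference between two plans by its cumulative deficit, replace the coupled constraints on that deficit by a product of independent ones, and bound the global error by a sum of local defects. Our estimates concern a different quantity. Forcing a path through a chosen vertex splits the problem into two independent ones. The effect on the optimal \emph{weight} can be arbitrarily large. The effect on the optimal \emph{number of links} is at most one, at all prices simultaneously.

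It remains to place the cuts. Suppose that two prices have optimal paths whose link counts enclose $k$ and differ by $r$. The cumulative deficit between these paths goes from $0$ to $r$ along the list, and we cut each time it has gained another $8$. There are fewer than $r/8$ cuts, so the resulting windows predict the global count to within a small fraction of $r$. Each window changes its own count at most ten times between the two prices, so all these changes can be listed in linear total time. Three median steps on the list then halve $r$. In short,
\[
\boxed{\text{deficit}\ \Longrightarrow\ \text{local prices}\ \Longrightarrow\ \text{global price}.}
\]

\subsection{Contributions}
The results fall into three parts.
\begin{enumerate}[leftmargin=*]
\item \textbf{Local defects control global link counts.} A partition into $m$ windows reproduces the optimal link count to within $m-1$ at every price (Theorem~\ref{thm:cut}). Cutting along the cumulative deficit spreads the critical prices evenly over the windows (Theorem~\ref{thm:windows}).
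\item \textbf{Exact paths take near-linear time.} We give a deterministic $O(n\log\kappa)$ algorithm (Theorem~\ref{thm:det}) and a zero-error algorithm with expected time $O(n\log\log\kappa)$ (Theorem~\ref{thm:rand}). Both are strongly polynomial.
\item \textbf{Acute cones supply Monge path weights.} The within-segment sum of squares of a chain in an acute cone satisfies \eqref{eq:monge} in every dimension (Proposition~\ref{prop:cone}). The algorithms therefore apply to such chains as well as to the classical problems above.
\end{enumerate}

\paragraph{Scope and boundaries.}
The weights must satisfy \eqref{eq:monge} exactly, in a given order. Path exchange, convexity in $k$, and the linear-time unconstrained algorithm are classical. What is new is the search for the price. We do not decide whether $O(n)$ time is possible for every $k$.

\section{Related Work}
\subsection{Shortest Paths With a Prescribed Number of Links}
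Table~\ref{tab:bounds} lists the earlier bounds known to us. Dynamic programming with matrix searching adds one link per linear-time stage \cite{smawk,wu}. Bein, Larmore, and Park \cite{blp} and Aggarwal, Schieber, and Tokuyama \cite{ast} developed the Lagrangian approach, which gives a weakly polynomial algorithm by bisection.

The strongly polynomial algorithm of \cite{ast} uses parametric search \cite{megiddo}, and Schieber \cite{schieber} improved it by a recursive scheme. Wan \cite{wan} obtained a bound that also decreases as $k$ approaches $n$. It is $n\polylog n$ when $k$ or $n-k$ is polylogarithmic. For $k=\lfloor\sqrt n\rfloor$ or $k=\lfloor n/2\rfloor$, none of these strongly polynomial bounds is $n\polylog n$. Our deterministic bound is at least as good as each of them for every $k$.

\begin{table}[t]
\centering
\caption{Time to find a minimum-weight $k$-link path. The second row assumes integer weights bounded by $U$. The fourth assumes $k=\Omega(\log n)$.}
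\label{tab:bounds}
\footnotesize
\begin{tabular}{ll}
\toprule
Method & Time\\
\midrule
Matrix searching \cite{smawk,wu} & $O(nk)$\\
Bisection \cite{blp,ast} & $O(n\log U)$\\
Aggarwal et al. \cite{ast} & $O(n\sqrt{k\log n}+n\log n)$\\
Schieber \cite{schieber} & $n2^{O(\sqrt{\log k\log\log n})}$\\
Wan \cite{wan} & $O(\sqrt{nk(n-k)\log n\log(n-k)})$\\
\midrule
Theorem~\ref{thm:det} & $O(n\log\kappa)$\\
Theorem~\ref{thm:rand} & $O(n\log\log\kappa)$, expected\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Monge Geometry and Cumulative Deficits}
Burkard, Klinz, and Rudolf survey Monge properties in optimization \cite{bkr}. H\"utter et al. observed that point sequences with acute increments have Monge squared-distance matrices \cite{hmrr}. Luo and Yang \cite{ly} characterize the cones that produce Monge transport costs, and they express transport regret through adjacent margins and cumulative deficits. They do not consider path problems. Section~\ref{sec:counts} has a similar local-to-global form, but it concerns counts. Section~\ref{sec:cones} uses their cost representation directly.

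\subsection{Parametric Optimization, Selection, and Bracketing}
Three further ideas are borrowed. We list the critical prices of a window by the chord method of Eisner and Severance \cite{es}. Our randomized step encloses a target between two order statistics of a sample, as in Floyd--Rivest selection \cite{fr}. Finally, Theorem~\ref{thm:cut} is analogous to Dirichlet--Neumann bracketing, where an eigenvalue count is estimated by cutting the domain into pieces \cite{ch}. No spectral result is used in the proofs.

\section{Problem Setup and Structural Notions}
\subsection{Monge Paths}
Fix real weights $w(i,j)$, $0\le i<j\le n$, satisfying \eqref{eq:monge}. A \emph{window} is an integer interval $I=[a,b]$ with $0\le a<b\le n$, and its length is $|I|=b-a$. A path across $I$ is a sequence
\[
P:\quad a=p_0<p_1<\cdots<p_s=b.
\]
It has $|P|=s$ links and weight $w(P)=\sum_{i<s}w(p_i,p_{i+1})$. We write $\#(P\cap X)$ for the number of its vertices in a set $X$.

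For $1\le s\le|I|$, let $f_I(s)$ be the least weight of an $s$-link path across $I$. Subscripts are omitted when $I=[0,n]$. The goal is a path attaining $f(k)$. The cases $k=1$ and $k=n$ are trivial, so we assume $1<k<n$.

Evaluating a weight, performing an arithmetic operation, or making a comparison takes unit time. The weights are not stored as an array.

\subsection{Slopes and Prices}
The following exchange is the standard tool of the subject \cite{blp,ast,schieber}. Appendix~\ref{app:exchange} proves the form we need.

\begin{lemma}[Path exchange]\label{lem:exchange}
Let $a\le a'<b'\le b$. Let $P$ be an $s$-link path across $[a,b]$, let $Q$ be a $t$-link path across $[a',b']$, and let $d$ be an integer with $0\le d\le t-s$. In $O(s+t)$ time one can construct an $(s+d)$-link path $R$ across $[a',b]$ and a $(t-d)$-link path $R'$ across $[a,b']$ such that
\[
w(R)+w(R')\le w(P)+w(Q).
\]
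\end{lemma}

Taking equal windows, $t=s+2$, and $d=1$ gives $2f_I(s+1)\le f_I(s)+f_I(s+2)$. Thus the \emph{slopes} of $I$,
\begin{equation}
\sigma_I(s)=f_I(s+1)-f_I(s),\qquad 1\le s<|I|,
\end{equation}
are nondecreasing in $s$. Slopes are always counted with multiplicity.

A path across $I$ is \emph{optimal at price} $\mu\in\R$ if it minimizes $w(P)-\mu|P|$. The slopes are exactly the prices at which the optimal link count changes. To handle ties, we use prices that are never slopes.

\begin{definition}[Generic price]
A generic price is $-\infty$, $+\infty$, or one of the symbols $\mu^-=\mu-\varepsilon$ and $\mu^+=\mu+\varepsilon$, where $\mu\in\R$ and $\varepsilon>0$ is infinitesimal. For a generic price $\theta$, put
\begin{equation}\label{eq:N}
N_I(\theta)=1+\#\{s:\sigma_I(s)<\theta\}.
\end{equation}
A $\theta$-optimal path across $I$ is a lightest path with $N_I(\theta)$ links.
\end{definition}

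There are finitely many slopes, so some real number lies strictly on the same side as $\theta$ of every slope of every window. By convexity, the $\theta$-optimal paths are exactly the optimal paths at that real price. In particular, every subpath of a $\theta$-optimal path is $\theta$-optimal. The $\mu^-$-optimal and $\mu^+$-optimal paths are the optimal paths at price $\mu$ with the fewest and the most links, respectively. Also $N_I(-\infty)=1$ and $N_I(+\infty)=|I|$.

\subsection{Three Classical Subroutines}
We use the following published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For Monge weights, a lightest path across $I$ with any number of links can be found in $O(|I|)$ time and space by adding and comparing weights \cite{wilber}.
\item The values $f_I(1),\ldots,f_I(t)$ can be computed in $O(t|I|)$ time \cite{smawk,wu}.
\item An element of any given rank in a list can be selected deterministically in linear time \cite{bfprt}.
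\end{enumerate}
Subtracting a constant from all weights preserves \eqref{eq:monge}. Running (F1) with $\varepsilon$ kept symbolic therefore gives a $\theta$-optimal path across $I$, with its weight and link count, in $O(|I|)$ time. We call this a \emph{pass} over $I$. Passes at $\pm\infty$ are trivial.

\section{Local Defects and Global Link Counts}\label{sec:counts}
\subsection{Reading Local Counts From a Global Path}
An optimal path need not visit the endpoints of a given window. It still nearly determines the optimal count of that window.

\begin{lemma}[Local counts]\label{lem:local}
Let $P$ be $\theta$-optimal across $[0,n]$. For every window $I=[a,b]$,
\begin{equation}\label{eq:local}
\#(P\cap[a,b])-1\le N_I(\theta)\le\#(P\cap(a,b))+1.
\end{equation}
\end{lemma}
The reason is that $N_I(\theta)$ is monotone under inclusion of windows, a familiar consequence of path exchange. One compares $I$ with a subpath of $P$ inside it and a subpath covering it. Appendix~\ref{app:counts} contains the proofs for this section.

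\subsection{One Unit of Defect per Cut}
A \emph{partition} into $m$ windows is given by cuts $0=z_0<\cdots<z_m=n$, with $I_j=[z_{j-1},z_j]$. Its \emph{local slopes} are the slopes of $I_1,\ldots,I_m$, pooled into one multiset.

\begin{theorem}[Counting defect]\label{thm:cut}
For every partition into $m$ windows and every generic price $\theta$,
\begin{equation}\label{eq:cut}
\Bigl|N(\theta)-\sum_{j=1}^mN_{I_j}(\theta)\Bigr|\le m-1.
\end{equation}
Equivalently, if $c(\theta)$ is the number of local slopes below $\theta$, then
\begin{equation}\label{eq:cut2}
0\le N(\theta)-1-c(\theta)\le2(m-1).
\end{equation}
\end{theorem}
The local slopes may be numerically far from the slopes of $[0,n]$. The theorem says that they have nearly the right ranks, which is all that a search needs.

\begin{remark}[Both signs occur]
Take $w(i,j)=(j-i)^2$ and price $-5$. Windows of lengths $1$, $2$, and $3$ use one link, and a window of length $6$ uses three. Halving $[0,2]$ raises the total count by one, and halving $[0,6]$ lowers it by one.
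\end{remark}

\subsection{Windows From the Cumulative Deficit}
Let $\alpha<\beta$ be generic prices with optimal paths $P$ and $Q$ across $[0,n]$. Their \emph{cumulative deficit} is
\begin{equation}\label{eq:deficit}
D(z)=\#(Q\cap(0,z])-\#(P\cap(0,z]).
\end{equation}
It starts at $0$, moves by at most one per step, and ends at $N(\beta)-N(\alpha)$. By Lemma~\ref{lem:local}, a window $[a,b]$ has at most $D(b)-D(a)+2$ slopes between $\alpha$ and $\beta$. We cut where $D$ first reaches each multiple of an integer $h$.

\begin{theorem}[Deficit partition]\label{thm:windows}
Let $r=N(\beta)-N(\alpha)\ge1$ and let $h\ge1$ be an integer. In $O(n)$ time one can find a partition into $\lceil r/h\rceil$ windows with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Each window has at most $h+2$ slopes in $(\alpha,\beta)$.
\item For all generic $\alpha'\le\beta'$, the number of local slopes in $(\alpha',\beta')$ differs from $N(\beta')-N(\alpha')$ by less than $2r/h$.
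\end{enumerate}
\end{theorem}

Property (ii) makes the local slopes informative. Property (i) makes them cheap to compute by the chord method \cite{es}.

\begin{lemma}[Listing the slopes of a window]\label{lem:list}
If $I$ has $\ell$ slopes in $(\alpha,\beta)$, they can be listed in $O((\ell+1)|I|)$ time and $O(|I|)$ space.
\end{lemma}

\section{Exact $k$-Link Paths}
\subsection{Brackets and Tests}
\begin{definition}[Bracket]
A bracket is a pair of generic prices $(\alpha,\beta)$ with $N(\alpha)<k<N(\beta)$. Its width is $N(\beta)-N(\alpha)$.
\end{definition}
The pair $(-\infty,+\infty)$ is a bracket, and every bracket has width at least $2$. To \emph{test} a real price $\mu\in(\alpha,\beta)$, make passes over $[0,n]$ at $\mu^-$ and $\mu^+$. There are three outcomes.
\begin{enumerate}[leftmargin=*]
\item If $N(\mu^+)<k$, replace $\alpha$ by $\mu^+$.
\item If $N(\mu^-)>k$, replace $\beta$ by $\mu^-$.
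\item Otherwise $N(\mu^-)\le k\le N(\mu^+)$. Apply Lemma~\ref{lem:exchange} to the two paths with $d=k-N(\mu^-)$, output $R$, and stop.
\end{enumerate}
In the third case both paths are optimal at price $\mu$. The exchange preserves their total link count and does not increase their total weight, so $R$ is also optimal at price $\mu$. It has $k$ links, hence $w(R)=f(k)$.

A test takes $O(n)$ time. It either solves the problem or leaves a bracket that excludes $\mu$ and everything on one side of $\mu$.

\subsection{A Linear-Time Initial Bracket}
\begin{proposition}[Initial bracket]\label{prop:init}
In $O(n)$ deterministic time one can either solve the problem or find a bracket of width at most $24\kappa^3$.
\end{proposition}
The construction, given in Appendix~\ref{app:init}, uses windows of equal length and examines only a few of them closely. Its purpose is to replace $n$ by $\kappa$ inside the logarithms. Starting from $(-\infty,+\infty)$ already gives $O(n\log n)$ below.

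\subsection{Deterministic Search}
Given a bracket of width $r$, a \emph{halving round} does the following.
\begin{enumerate}[leftmargin=*]
\item Build the deficit partition with $h=8$.
\item List the multiset $S$ of all local slopes in the bracket.
\item Three times, test a median of those elements of $S$ that lie in the current bracket, if any remain.
\end{enumerate}

\begin{theorem}[Deterministic near-linear time]\label{thm:det}
A halving round takes $O(n)$ time, and either solves the problem or reduces the width to less than $r/2$. Consequently, a minimum-weight $k$-link path can be found deterministically in $O(n\log\kappa)$ time and $O(n)$ space.
\end{theorem}
\emph{Proof sketch.} The list has at most $5r/4$ elements, and at most one eighth of them survive. The counting defect adds less than $r/4$ to the new width. Appendix~\ref{app:det} gives the details.

\subsection{Search by Sampling Windows}
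Longer windows have a smaller total defect, but their slopes cost more to list. Sampling offsets that cost. Given a bracket $(\alpha,\beta)$ of width $r$, put
\begin{equation}\label{eq:params}
h=\lceil r^{1/6}\rceil,\qquad \eta=3r/h,\qquad g=k-N(\alpha).
\end{equation}
A \emph{sampling round} does the following.
\begin{enumerate}[leftmargin=*]
\item Build the deficit partition with parameter $h$, and select each window independently with probability $1/h$.
\item List the slopes in $(\alpha,\beta)$ of the selected windows. Denote their order statistics by $y_1\le\cdots\le y_q$.
\item Let $u=\lfloor(g-\eta)/h\rfloor$ and $v=\lceil(g+\eta)/h\rceil$. Test $y_u$ and then $y_v$, skipping a value that does not exist or is outside the current bracket.
\end{enumerate}

\begin{theorem}[Randomized near-linear time]\label{thm:rand}
There is an absolute constant $r_0$ with the following property. For $r\ge r_0$, a sampling round takes $O(n)$ expected time, and with probability at least $1/2$ it either solves the problem or reduces the width to at most $r^{6/7}$. Consequently, a minimum-weight $k$-link path can be found in $O(n\log\log\kappa)$ expected time and $O(n)$ space. The output is always correct.
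\end{theorem}
The proof is in Appendix~\ref{app:rand}. The expectation is over the choices of the algorithm, and the input is arbitrary.

\begin{remark}[Size of the numbers]
Every finite price used by either algorithm is a difference of two path weights divided by an integer between $1$ and $n$. Prices are never built recursively from earlier prices. For integer weights of absolute value at most $U$, all numbers therefore have $O(\log(nU))$ bits. For rational weights their size is polynomial in the input size. Thus both algorithms are strongly polynomial.
\end{remark}

\section{Cone Chains and Computational Consequences}\label{sec:cones}
\subsection{Segment Costs on Acute Chains}
Let $x_1,\ldots,x_n\in\R^d$ carry masses $a_1,\ldots,a_n>0$, let $M\succeq0$, and put $\Delta_p=x_{p+1}-x_p$. The cost of representing a segment by one point is
\begin{equation}\label{eq:sse}
w(i,j)=\min_{z\in\R^d}\sum_{t=i+1}^{j}a_t(x_t-z)^\top M(x_t-z).
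\end{equation}
Following \cite{ly}, a cone $K$ is $M$-acute if $u^\top Mv\ge0$ for all $u,v\in K$.

\begin{proposition}[Acute chains have Monge segment costs]\label{prop:cone}
If all increments $\Delta_p$ lie in one $M$-acute cone, then the weights \eqref{eq:sse} satisfy \eqref{eq:monge}.
\end{proposition}
Up to normalization, \eqref{eq:sse} is the cost of coupling a segment independently with itself. The summation by parts in \cite{ly} writes that cost as a sum of margins $2\Delta_p^\top M\Delta_q$ times cumulative deficits. The margins are nonnegative, and Appendix~\ref{app:cone} shows that each deficit, scaled by the segment mass, is Monge in $(i,j)$.

Prefix sums of $a_t$, $a_tx_t$, $a_tMx_t$, and $a_tx_t^\top Mx_t$ evaluate \eqref{eq:sse} in $O(d)$ time. This gives the following.

\begin{corollary}[Least-squares segmentation]\label{cor:seg}
Under Proposition~\ref{prop:cone}, and given the vectors $Mx_t$, an optimal partition into $k$ consecutive segments can be found in $O(dn\log\kappa)$ time, or in $O(dn\log\log\kappa)$ expected time.
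\end{corollary}

\subsection{Clustering, Coding, and Inscribed Polygons}
We combine Theorem~\ref{thm:det} with three known reductions. On the line, some optimal $k$-means clustering consists of consecutive segments \cite{fisher}, so Corollary~\ref{cor:seg} applies with $d=1$.

For $n$ sorted frequencies, an optimal binary prefix code with lengths at most $L$ is obtained, in $O(n)$ further time, from a lightest path with at most $L$ links in a Monge graph on $O(n)$ vertices \cite{lp,ast}. By convexity, one pass and at most one $L$-link computation find this path.

A largest-area $k$-gon in a convex $n$-gon is obtained from one Monge $k$-link problem on $O(n)$ vertices and $O(n\log n)$ further time \cite{smawk,ast}.

\begin{corollary}[Classical applications]
The following can be computed exactly and deterministically.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item An optimal $k$-means clustering of $n$ sorted weighted real numbers, in $O(n\log\kappa)$ time.
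\item An optimal binary prefix code with lengths at most $L$ for $n\le 2^L$ sorted frequencies, in $O(n\log L)$ time.
\item A largest-area $k$-gon in a convex $n$-gon, in $O(n\log n)$ time for every $k$.
\end{enumerate}
\end{corollary}
For comparison, the package-merge algorithm for (ii) takes $O(nL)$ time \cite{lh}. With Theorem~\ref{thm:rand}, the bounds in (i) and (ii) become $O(n\log\log\kappa)$ and $O(n\log\log L)$ in expectation.

\section{Discussion and Limitations}
Linear time is necessary. If $w(i,j)$ depends only on $j$, the problem is to select the $k-1$ smallest of $n-1$ numbers. Theorem~\ref{thm:rand} is therefore within a factor $O(\log\log\kappa)$ of optimal. Each round makes fresh passes over the whole graph, and we do not know how to avoid this.

The counting argument needs the exact Monge inequality. In contrast to the cost bounds of \cite{ly}, we have no version of Theorem~\ref{thm:cut} that degrades gradually when the inequality is violated. For $d\ge2$, Corollary~\ref{cor:seg} optimizes over consecutive segments and makes no claim about unrestricted $k$-means.

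The results are asymptotic, and we report no experiments. The constant $r_0$ given by our proof is very large and has not been optimized.

\section{Conclusion}
A minimum-weight $k$-link path under Monge weights can be found in $O(n\log\kappa)$ deterministic time and $O(n\log\log\kappa)$ expected time, independently of the size of the weights. This settles the question of Aggarwal, Schieber, and Tokuyama for all $k$. Each cut disturbs the optimal link count by at most one, and the cumulative deficit places the cuts so that the remaining local problems are easy. Their critical prices then guide the search for the global one.

\appendices

\section{Path Exchange}\label{app:exchange}
\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Write $P=(p_0,\ldots,p_s)$ and $Q=(q_0,\ldots,q_t)$. Let $i$ be the largest index in $\{0,\ldots,s-1\}$ with $p_i\le q_{i+d}$. It exists because $p_0=a\le a'\le q_d$. If $i<s-1$, maximality gives $q_{i+d+1}<p_{i+1}$. If $i=s-1$, then $q_{i+d+1}\le b'\le b=p_{i+1}$. In both cases
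\[
p_i\le q_{i+d}<q_{i+d+1}\le p_{i+1}.
\]
Define
\begin{align*}
R&=(q_0,\ldots,q_{i+d},p_{i+1},\ldots,p_s),\\
R'&=(p_0,\ldots,p_i,q_{i+d+1},\ldots,q_t).
\end{align*}
These paths have the stated endpoints and have $s+d$ and $t-d$ links. Together they use the links of $P$ and $Q$, except that $(p_i,p_{i+1})$ and $(q_{i+d},q_{i+d+1})$ are replaced by $(p_i,q_{i+d+1})$ and $(q_{i+d},p_{i+1})$. By \eqref{eq:monge} the total weight does not increase. One scan finds $i$.
\end{proof}

\section{Local Counts and Deficit Partitions}\label{app:counts}
\begin{lemma}[Nested windows]\label{lem:nested}
If $J\subseteq I$ are windows, then $N_J(\theta)\le N_I(\theta)$ for every generic price $\theta$.
\end{lemma}
\begin{proof}
By moving one endpoint at a time, we may assume that $I$ and $J$ share an endpoint. Replace $\theta$ by an equivalent real price. Let $P$ and $Q$ be optimal across $I$ and $J$, with $s$ and $t$ links, and suppose that $t>s$.

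Apply Lemma~\ref{lem:exchange} with $d=t-s$ if the left endpoints agree, and with $d=0$ if the right endpoints agree. Either way we obtain a $t$-link path across $I$ and an $s$-link path across $J$. Their total link count is unchanged and their total weight is no larger, so both are optimal at this price. But every optimal path across $I$ has exactly $s$ links, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Consider the subpath of $P$ from its last vertex at or before $a$ to its first vertex at or after $b$. It is $\theta$-optimal, it has $\#(P\cap(a,b))+1$ links, and its window contains $I$. Lemma~\ref{lem:nested} gives the upper bound.

The lower bound is trivial unless $P$ has at least two vertices in $[a,b]$. In that case they form a $\theta$-optimal subpath with $\#(P\cap[a,b])-1$ links, whose window is contained in $I$. Apply Lemma~\ref{lem:nested} again.
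\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let $P$ be $\theta$-optimal across $[0,n]$ and write $N=N(\theta)$. The closed windows cover all $N+1$ vertices of $P$. The open windows are disjoint and omit $0$ and $n$, so they contain at most $N-1$ of these vertices. Summing \eqref{eq:local} over the windows gives
\[
(N+1)-m\le\sum_{j=1}^mN_{I_j}(\theta)\le(N-1)+m,
\]
which is \eqref{eq:cut}. By \eqref{eq:N} the middle sum equals $m+c(\theta)$, which gives \eqref{eq:cut2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:windows}]
Two passes and one scan compute $D$. Let $m=\lceil r/h\rceil$, $z_0=0$, and $z_m=n$. For $1\le j<m$, let $z_j$ be the least $z$ with $D(z)=jh$. Since $D$ goes from $0$ to $r>(m-1)h$ in steps of size at most one, these points exist and $z_0<z_1<\cdots<z_m$. Moreover, $D(z_j)-D(z_{j-1})\le h$ for $1\le j\le m$.

For $I=[a,b]$, Lemma~\ref{lem:local} gives
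\begin{align*}
N_I(\beta)&\le\#(Q\cap(a,b])+1,\\
N_I(\alpha)&\ge\#(P\cap(a,b])-1.
\end{align*}
The number of slopes of $I$ in $(\alpha,\beta)$ is $N_I(\beta)-N_I(\alpha)$, which is thus at most $D(b)-D(a)+2$. This proves (i).

For (ii), subtract \eqref{eq:cut2} at $\alpha'$ from \eqref{eq:cut2} at $\beta'$. The two quantities in (ii) differ by at most $2(m-1)<2r/h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Passes over $I$ at $\alpha$ and $\beta$ give $s=N_I(\alpha)$, $t=N_I(\beta)$, $f_I(s)$, and $f_I(t)$. The required slopes are $\sigma_I(s),\ldots,\sigma_I(t-1)$, so $\ell=t-s$. If $\ell=0$ we are done. Otherwise compute their mean
\[
\mu=\frac{f_I(t)-f_I(s)}{t-s}
\]
and make a pass at $\mu^+$, obtaining $u=N_I(\mu^+)$ and $f_I(u)$. Since $\sigma_I(s)\le\mu$, we have $u>s$.

If $u\ge t$, all the required slopes are at most their mean, so we output $t-s$ copies of $\mu$. If $u<t$, we repeat the procedure on the pairs $(s,u)$ and $(u,t)$, for which the values of $f_I$ are known. The recursion tree has at most $\ell$ leaves and hence fewer than $2\ell$ nodes. Each node makes one pass and retains $O(1)$ numbers. As $\ell<|I|$, both bounds follow.
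\end{proof}

\section{The Initial Bracket}\label{app:init}
\begin{proof}[Proof of Proposition~\ref{prop:init}]
Put $t=2\kappa$ and $m=t^3$. We seek width at most $3m=24\kappa^3$. If $n<2m$, use $(-\infty,+\infty)$, which has width $n-1$. Otherwise partition $[0,n]$ into $m$ windows of length $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Each length is between $2$ and $2n/m$. Thus every window has a slope, and any $t$ windows have total length at most $2n/t^2$.

\emph{Case $\kappa=k$.} Let $\mu$ be the $t$th smallest local slope. To compute it, first find the smallest slope $f_I(2)-f_I(1)$ of every window, in $O(n)$ total time. Select the $t$ windows in which this value is least, breaking ties arbitrarily. By (F2), compute the $t$ smallest slopes of each selected window, or all its slopes if it has fewer. This also takes $O(n)$ time. Every omitted slope is at least as large as $t$ of the slopes just computed. Hence $\mu$ is the $t$th smallest of the computed slopes, and (F3) finds it.

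We have $c(\mu^+)\ge t$ and $c(\mu^-)\le t-1$. By \eqref{eq:cut2},
\[
N(\mu^+)\ge t+1>k,\qquad N(\mu^-)\le t+2(m-1)\le3m.
\]
Testing $\mu$ in the bracket $(-\infty,+\infty)$ therefore either solves the problem or leaves $(-\infty,\mu^-)$, of width at most $3m$.

\emph{Case $\kappa=n-k<k$.} Let $\mu$ be the $t$th largest local slope. The largest slope of $I$ is $f_I(|I|)-f_I(|I|-1)$, and it is found in $O(|I|)$ time by trying each single vertex to skip. The $t$ largest slopes depend only on paths that skip at most $t$ vertices. A dynamic program over the current vertex and the number of skipped vertices finds them in $O(t^2|I|)$ time. As in the first case, we run this program only on the $t$ windows whose largest slopes are greatest. This finds $\mu$ in $O(n)$ time.

A window $I$ has $|I|-N_I(\theta)$ slopes above $\theta$, and the lengths sum to $n$. At most $t-1$ local slopes exceed $\mu^+$, so \eqref{eq:cut} gives
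\[
n-N(\mu^+)\le(t-1)+(m-1)\le3m.
\]
Now let $P$ be $\mu^-$-optimal across $[0,n]$, and let $e_I$ be the number of vertices of $I$ that it skips. The lower bound in \eqref{eq:local} reads $|I|-N_I(\mu^-)\le e_I$. At least $t$ local slopes exceed $\mu^-$, each vertex lies in at most two windows, and $P$ skips $n-N(\mu^-)$ vertices in all. Hence
\[
2(n-k)=t\le\sum_Ie_I\le2\bigl(n-N(\mu^-)\bigr),
\]
so $N(\mu^-)\le k$. Testing $\mu$ either solves the problem or leaves $(\mu^+,+\infty)$, of width at most $3m$.
\end{proof}

\section{Deterministic Search}\label{app:det}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
By Theorem~\ref{thm:windows}(i), each window has at most ten slopes in the bracket. The window lengths sum to $n$, so Lemma~\ref{lem:list} lists $S$ in $O(n)$ time. Since $|S|\le n$, the three selections and three tests also take $O(n)$ time.

Theorem~\ref{thm:windows}(ii) with $h=8$ gives $|S|\le5r/4$. A test that does not stop removes the median and all elements on one side of it, so at most half of the current elements remain. This holds with ties as well, because all copies of the median are removed. The final bracket $(\alpha',\beta')$ thus contains at most $5r/32$ local slopes. A second use of Theorem~\ref{thm:windows}(ii) gives
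\[
N(\beta')-N(\alpha')\le\frac{5r}{32}+\frac r4=\frac{13r}{32}<\frac r2.
\]

Start from Proposition~\ref{prop:init} and repeat halving rounds. Every bracket has width at least $2$, so some test must stop within $\log(24\kappa^3)=O(\log\kappa)$ rounds. That test outputs an optimal path. Only the bracket is kept between rounds, so the space is $O(n)$.
\end{proof}

\section{Search by Sampling Windows}\label{app:rand}
\begin{proof}[Proof of Theorem~\ref{thm:rand}]
\emph{Cost of a round.} A selected window $I$ costs $O(h|I|)$ by Theorem~\ref{thm:windows}(i) and Lemma~\ref{lem:list}. It is selected with probability $1/h$, so the expected total is $O(n)$. The values $y_u$ and $y_v$ are found by (F3) without sorting. The partition and the two tests take $O(n)$ time.

\emph{Accuracy of the sample.} Let $I_1,\ldots,I_m$ be the windows. Since $h\le r$, we have $m\le2r/h$. For generic $\theta$ with $\alpha\le\theta\le\beta$, let $\ell_j(\theta)$ be the number of slopes of $I_j$ in $(\alpha,\theta)$. Let $\xi_j\in\{0,1\}$ indicate that $I_j$ is selected, and put
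\begin{align*}
G(\theta)&=N(\theta)-N(\alpha),\\
Z(\theta)&=h\sum_{j=1}^m\xi_j\ell_j(\theta)=h\cdot\#\{i:y_i<\theta\}.
\end{align*}
Then $\E Z(\theta)=\sum_j\ell_j(\theta)$, which is within $2r/h$ of $G(\theta)$ by Theorem~\ref{thm:windows}(ii).

Hoeffding's inequality \cite{hoeffding} states that a sum of $m$ independent variables with values in $[0,B]$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(mB^2))$. Here we may take $B=3h^2\ge h(h+2)$ and $x=r/h$. Since $h\le2r^{1/6}$,
\[
\Pr\Bigl(|Z(\theta)-\E Z(\theta)|>\frac rh\Bigr)\le2e^{-r/(9h^5)}\le2e^{-r^{1/6}/288}.
\]
There are at most $3r$ local slopes in $(\alpha,\beta)$, so the vector $(\ell_j(\theta))_j$ takes at most $3r+1$ values. Choose $r_0$ so that for all $r\ge r_0$,
\[
2(3r+1)e^{-r^{1/6}/288}\le\tfrac12,\qquad 14r^{5/6}\le r^{6/7}.
\]
By a union bound, with probability at least $1/2$,
\begin{equation}\label{eq:good}
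|Z(\theta)-G(\theta)|\le\eta\quad\text{for all generic }\theta\in[\alpha,\beta].
\end{equation}

Assume \eqref{eq:good}, and assume that neither test stops. Let $(\alpha',\beta')$ be the resulting bracket. Recall that $G(\theta)-g=N(\theta)-k$ and $0<g<r$.

\emph{The lower end.} Since $hq=Z(\beta)\ge r-\eta>g-\eta$, we have $u\le q$. Suppose that $u\ge1$. Then
\[
G(y_u^-)\le h(u-1)+\eta<g,
\]
so the first test cannot move the upper end. It moves the lower end to $y_u^+$, and
\[
G(y_u^+)\ge hu-\eta>g-2\eta-h.
\]
If $u\le0$, the first test is skipped. In that case $g<\eta+h$, and $G(\alpha)=0$ satisfies the same lower bound.

\emph{The upper end.} Clearly $v\ge1$. Suppose that $v\le q$. Then $G(y_v^+)\ge hv-\eta\ge g$, that is, $N(y_v^+)\ge k$. Hence $y_v$ still lies in the bracket after the first test, and the second test cannot move the lower end. It sets $\beta'=y_v^-$, and
\[
G(\beta')\le h(v-1)+\eta<g+2\eta.
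\]
If $v>q$, then $\beta'=\beta$ and $G(\beta)\le hq+\eta\le h(v-1)+\eta$, so the same bound holds.

The new width is therefore
\[
G(\beta')-G(\alpha')<4\eta+h\le14r^{5/6}\le r^{6/7}.
\]

\emph{Total cost.} Start from Proposition~\ref{prop:init}, run sampling rounds while the width is at least $r_0$, and finish with $O(1)$ halving rounds. Tests preserve a valid bracket and never increase its width, whether or not \eqref{eq:good} holds. The output is therefore always correct.

A successful round stops or multiplies the logarithm of the width by at most $6/7$, so $O(\log\log\kappa)$ successes suffice. Conditionally on the past, each round succeeds with probability at least $1/2$ and has expected cost $O(n)$. Whether a round is run depends only on the past. The expected total time is thus $O(n\log\log\kappa)$. Each round uses $O(n)$ space.
\end{proof}

\section{Segment Costs on Acute Chains}\label{app:cone}
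\begin{proof}[Proof of Proposition~\ref{prop:cone}]
Let $A_t=a_1+\cdots+a_t$ and $A_0=0$. For $i<j$, let $T$ be a random index in $\{i+1,\ldots,j\}$ with probabilities proportional to the masses. The minimum in \eqref{eq:sse} is attained at $\E x_T$, and $x_T=x_1+\sum_p\mathbf 1\{T>p\}\Delta_p$. Expanding the quadratic form gives
\begin{equation}\label{eq:expand}
w(i,j)=\sum_{p,q=1}^{n-1}(\Delta_p^\top M\Delta_q)\,W_{pq}(i,j),
\end{equation}
where $W_{pq}(i,j)$ is $A_j-A_i$ times the covariance of $\mathbf 1\{T>p\}$ and $\mathbf 1\{T>q\}$. The coefficients are nonnegative by acuteness and do not depend on $(i,j)$. It suffices to prove that each $W_{pq}$ is Monge.

By symmetry assume $p\le q$. The covariance is $\Pr(T\le p)\Pr(T>q)$. Hence $W_{pq}(i,j)=\varphi(s_i,t_j)$, where
\[
s_i=\pos{A_p-A_i},\quad t_j=\pos{A_j-A_q},\quad c=A_q-A_p,
\]
and $\varphi(s,t)=st/(s+t+c)$, taken to be $0$ when $st=0$. Indeed, both sides vanish unless $i<p\le q<j$, and in that case $s_i+t_j+c=A_j-A_i$.

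The function $\varphi$ is continuous on $[0,\infty)^2$, and in the interior
\[
\frac{\partial^2\varphi}{\partial s\,\partial t}=\frac{2st+c(s+t+c)}{(s+t+c)^3}\ge0.
\]
For $i\le i'<j\le j'$ we have $s_i\ge s_{i'}$ and $t_j\le t_{j'}$. Integrating over the corresponding rectangle, and using continuity at the boundary, gives
\[
\varphi(s_i,t_j)+\varphi(s_{i'},t_{j'})\le\varphi(s_i,t_{j'})+\varphi(s_{i'},t_j).
\]
This is \eqref{eq:monge} for $W_{pq}$, and \eqref{eq:expand} completes the proof.
\end{proof}

\end{document}
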